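# One-Step Langevin Monte Carlo for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradient steps Langevin Monte Carlo Thompson Sampling (LMC-TS) needs in linear contextual bandits. The known $\widetilde O(d^{3/2}\sqrt T)$ regret bound lets the chain mix in every round, which can take order $T$ steps per round. We prove that the unmodified algorithm, with one chain and **one step per round**, has the same regret when the arm set is fixed or i.i.d. No diversity or gap assumption is needed. We also determine the best regret that LMC-TS can achieve with $K$ steps per round, up to factors polynomial in $d$ and $\log T$. It is $\sqrt T+T^{2/3}K^{-1/3}$ for oblivious arm sets and $\sqrt T+TK^{-1/2}$ for adaptive ones. Finally, a lazy variant with momentum keeps the $\widetilde O(d^{3/2}\sqrt T)$ regret for adaptive arm sets while taking only $\widetilde O(d^{3/2}\sqrt T)$ gradient steps over the whole horizon.

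## 1 Introduction

In a linear contextual bandit, an agent repeatedly picks a feature vector from a set of arms and receives a noisy linear reward. Thompson sampling explores by acting greedily on a random parameter drawn from a posterior. With an inflated Gaussian posterior, its regret is $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017).

Xu et al. (2022) introduced LMC-TS, which replaces the posterior draw by $K_t$ steps of noisy gradient descent. Their Theorem 4.2 gives the same regret when $K_t$ is the condition number $\kappa_t$ of the design matrix times a logarithm. Since $\kappa_t$ can grow linearly in $t$, this may cost order $T^2$ steps in total. Their simulations, on fixed and i.i.d. arm sets, use a constant number of steps and are not covered by the theorem. Some care is needed in dropping the mixing requirement, because inexact sampling can cause linear regret (Phan et al., 2019).

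**Our approach:** With one step per round, the iterate can be far from a fresh posterior sample, and its noise is coupled with the data it collects. We therefore control time averages along the trajectory. An energy inequality bounds the prediction error on the played arms. Test functions built from resolvents of the design matrix then show that the chain is optimistic on average for as long as the best arm remains uncertain.

**Contributions.**

- For fixed or i.i.d. arm sets, LMC-TS with $K_t=1$ has regret $\widetilde O(d^{3/2}\sqrt T)$ (Theorem 4.2).
- For any oblivious sequence of arm sets, $\lceil 4\kappa_t/\sqrt T\rceil$ steps per round give the same regret (Theorem 4.3).
- Lower bounds show that the resulting trade-offs between regret and steps are tight in $T$ and $K$ (Theorem 4.5).
- For adaptive arm sets, a lazy variant with momentum reduces the total number of steps to $\widetilde O(d^{3/2}\sqrt T)$ (Theorem 4.6).

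The table lists the worst-case number of steps per round with which LMC-TS attains $\sqrt T$ regret, omitting factors polynomial in $d$ and $\log T$.

| Arm sets | Xu et al. (2022) | This paper: sufficient | This paper: necessary |
|---|---|---|---|
| fixed or i.i.d. | $T$ | $1$ | – |
| oblivious | $T$ | $\sqrt T$ | $\sqrt T$ |
| adaptive | $T$ | $T$ | $T$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_V^2=x^\top Vx$, and $y^+=\max\{y,0\}$. The standard basis is $e_1,\dots,e_d$, and $\Phi$ is the standard normal distribution function. The letters $c,C,C_0,C_1$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $\widetilde O$ hides logarithms.

## 2 Preliminary

**Linear contextual bandits.** In round $t\le T$ the agent sees a nonempty compact set $\mathcal X_t\subset\mathbb R^d$, plays $x_t\in\mathcal X_t$, and receives $r_t=\langle x_t,\theta^*\rangle+\xi_t$. Let $x_t^*$ be a best arm of $\mathcal X_t$, chosen by a fixed measurable rule. The regret is
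$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\langle x_t^*-x_t,\theta^*\rangle .$$
For $\lambda>0$, put
$$V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad b_t=\sum_{s<t}r_sx_s,\qquad \hat\theta_t=V_t^{-1}b_t,\qquad \kappa_t=\frac{\lambda_{\max}(V_t)}{\lambda_{\min}(V_t)} .$$
We fix $\delta\in(0,1)$ and write $\iota=\log(10dT/\delta)$.

**Arm sets.** Let $\mathcal F_t$ contain everything up to the end of round $t$, including the agent's random variables. Those of round $t$ are independent of $(\mathcal F_{t-1},\mathcal X_t)$. We call the arm sets

- *stationary* if there is a deterministic vector $u$ with $\mathbb E[x_t^*\mid\mathcal F_{t-1}]=u$ for all $t$;
- *oblivious* if the sequence $(\mathcal X_t)$ is fixed before play;
- *adaptive* if no restriction is imposed.

Fixed and i.i.d. arm sets are stationary. So are adaptively chosen sets whose best arm is always the same deterministic vector.

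## 3 Langevin Monte Carlo Thompson Sampling

The ridge loss $L_t(\theta)=\sum_{s<t}(\langle x_s,\theta\rangle-r_s)^2+\lambda\|\theta\|^2$ has gradient $2(V_t\theta-b_t)$. The following is the algorithm of Xu et al. (2022) for this loss. In their notation, the step size is $\eta_t=h_t/2$ and the temperature is $\beta^{-1}=\tau$.

> **Algorithm 1 (LMC-TS).** Set $\theta_0=0$. In round $t$:
> 1. Starting from $\theta_{t-1}$, apply for $k=1,\dots,K_t$ the update
> $$\theta\leftarrow\theta-h_t(V_t\theta-b_t)+\sqrt{h_t\tau}\,g_{t,k},\qquad g_{t,k}\sim\mathcal N(0,I).$$
> 2. Call the result $\theta_t$ and play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$.

Throughout, $h_t$ and $K_t\ge1$ are $\mathcal F_{t-1}$-measurable, and $0<h_t\le1/\lambda_{\max}(V_t)$.

### 3.1 A Lazy Variant with Momentum

The next algorithm is used only in Theorem 4.6. Its parameters are
$$h=\frac1{\lambda+T},\quad \gamma=\sqrt{h\lambda},\quad q=(1-\gamma)^2,\quad N=\lceil4\iota/\gamma\rceil,\quad M=\lceil C_0d\iota\rceil,\quad Q=6\sqrt{\tau d\iota}.$$

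> **Algorithm 2 (Lazy kinetic LMC-TS).** Repeat the following phase until round $T$. Let $s$ be the first round of the phase.
> 1. *Sampling.* Produce $\vartheta^1,\dots,\vartheta^M$ one after another. Each is the $N$-th iterate of
> $$\vartheta_{k+1}=\vartheta_k+q(\vartheta_k-\vartheta_{k-1})-h(V_s\vartheta_k-b_s)+\sqrt{(1-q)h\tau}\,g_k,\qquad \vartheta_0=\vartheta_{-1}=0,$$
> with fresh $g_k\sim\mathcal N(0,I)$. Take one step per round, and play arbitrary arms meanwhile.
> 2. *Playing.* In each round, draw $j$ uniformly from $\{1,\dots,M\}$ and play greedily for $\vartheta^j$. End the phase once the sum of $\omega(x_t)^2$ over these rounds reaches $Q^2$, where $\omega(x)=\min\{1,\max_{i,j}\langle x,\vartheta^i-\vartheta^j\rangle\}$.

Neither algorithm inverts or factors a matrix.

## 4 Theoretical Analysis of LMC-TS with Few Gradient Steps

**Assumption 4.1.** All arms and $\theta^*$ have norm at most $1$. Given everything that precedes it, $\xi_t$ is centered and $R$-subGaussian.

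Let $B=R\sqrt{3d\iota}+\sqrt\lambda$, and let $C_0$ be a sufficiently large absolute constant. Our main result removes the condition number from the number of steps.

**Theorem 4.2 (One step per round).** Let Assumption 4.1 hold and let the arm sets be stationary. Run Algorithm 1 with $K_t=1$, $\lambda=C_0d\iota^3$, $\tau=C_0\iota^2B^2$, and nonincreasing step sizes satisfying
$$\frac1{2(\lambda+t)}\le h_t\le\frac1{\lambda_{\max}(V_t)} .$$
Then, with probability at least $1-\delta$,
$$R(T)\le C(R+\iota)\,\iota^{5/2}\,d^{3/2}\sqrt T .$$

The step size $\eta_t=1/(4\lambda_{\max}(V_t))$ of Xu et al. (2022) is admissible. So is $\eta_t=1/(2(\lambda+t))$, which needs no eigenvalue computation.

For general arm sets, we let the chain relax over $\ell$ rounds.

**Theorem 4.3 (Slow mixing).** Let Assumption 4.1 hold, and let $\lambda\ge1$, $\tau=C_0\iota^2B^2$ and $\ell>0$. Suppose that the pair $(h_t,K_t)$ changes at most $4\iota$ times, that $K_t\le e^{3\iota}$, and that
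$$K_th_t\lambda_{\min}(V_t)\ge1/\ell\quad\text{for all }t .$$
Suppose also that the arm sets are oblivious, or that they are adaptive and $\ell\le1/(3\iota)$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R(T)\lesssim d\iota^{3/2}\sqrt{\tau T}+d^{3/2}\iota^4(1+\ell).$$

To meet these conditions for $\ell\ge1/(3\iota)$, round $\lambda_{\max}(V_t)$ up and $\lambda_{\min}(V_t)$ down to the grid $\{2^i\lambda\}$. Take $h_t$ to be the reciprocal of the first rounded value, and compute $K_t$ from the second. This gives $K_t\le\lceil4\kappa_t/\ell\rceil$.

For $\lambda\le d$, the choice $\ell=1/(3\iota)$ recovers the guarantee of Xu et al. up to logarithms. The choice $\ell=\sqrt T$ gives the same regret with at most $\lceil4\kappa_t/\sqrt T\rceil$ steps per round.

**Corollary 4.4.** Let $R\le1$ and $1\le K\le T$. With $K_t=K$, $h_t=1/(\lambda+T)$ and suitable $\lambda,\tau$, Algorithm 1 satisfies, with probability at least $1-\delta$,
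$$R(T)=\begin{cases}\widetilde O\big(d^{3/2}\sqrt T+d^{7/6}T^{2/3}K^{-1/3}\big)&\text{for oblivious arm sets},\\[2pt] \widetilde O\big(d^{3/2}\sqrt T+d\,TK^{-1/2}\big)&\text{for adaptive arm sets}.\end{cases}$$

These exponents of $T$ and $K$ cannot be improved. A *$K$-step tuning* consists of constants $\lambda,\tau>0$ and a deterministic rule mapping $(t,\lambda_{\min}(V_t),\lambda_{\max}(V_t))$ to $(h_t,K_t)$, such that $K_t\le K$ and $h_t$ is nonincreasing along every run. It may depend on $T$, $K$ and $d$. The tunings of Xu et al. and of Corollary 4.4 have this form.

**Theorem 4.5 (Lower bounds).** Let $T\ge C$ and $1\le K\le T$. For every $K$-step tuning of Algorithm 1 there are noise-free instances satisfying Assumption 4.1 with the following properties.

1. If $d\ge2$, the arm sets are oblivious and $\mathbb E R(T)\ge c\,T^{2/3}K^{-1/3}$.
2. If $d\ge C\log T$, each $\mathcal X_t$ depends only on $t$ and $x_{t-1}$, and $\mathbb ER(T)\ge c\,T/\sqrt{K\log T}$.

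Together with the classical $\Omega(\sqrt T)$ bound for noisy rewards, this gives the trade-offs stated in the abstract. Algorithm 2 escapes both lower bounds.

**Theorem 4.6 (Sublinear total cost).** Let Assumption 4.1 hold, let $T\ge d$, and let the arm sets be adaptive. Run Algorithm 2 with $\lambda=d$ and $\tau=16B^2$. It takes at most one gradient step per round. With probability at least $1-\delta$, it takes at most $C\iota^3d^{3/2}\sqrt T$ steps in total and $R(T)\le C(1+R)\iota^3d^{3/2}\sqrt T$.

**Remark 4.7.** To our knowledge, earlier guarantees for gradient-based posterior samplers with a shared parameter use inner loops that grow with the condition number or the horizon (Xu et al., 2022; Huix et al., 2023; Ishfaq et al., 2024; Clavier et al., 2024). In multi-armed bandits, a constant number of steps suffices (Mazumdar et al., 2020; Zheng et al., 2024), and Wang et al. (2025) use a single step. These works keep a separate chain for each arm and assume strongly log-concave likelihoods, so the condition number stays bounded. In Theorem 4.2 it can grow linearly in $t$.

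**Remark 4.8.** The use of optimism follows Agrawal & Goyal (2013) and Abeille & Lazaric (2017). Our energy inequality is in the spirit of Durmus et al. (2019). Turning time averages of a Markov chain into martingales by means of resolvents is classical (Kipnis & Varadhan, 1986); here we also use their monotonicity in $V_t$ to control the feedback from the data.

Algorithm 2 combines three known ideas: momentum (Polyak, 1964; Chen et al., 2014), rare switching (Abbasi-Yadkori et al., 2011), and ensembles of $\widetilde O(d)$ models (Janz et al., 2026). Hwang & Oh (2026) refresh such an ensemble when the design matrix has grown, using exact matrix computations.

**Remark 4.9.** We improve the number of steps, not the order of the regret. Other algorithms attain $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011; Zhang, 2022), including exact Gaussian samplers for a fixed arm set (Gopalan, 2026). Theorem 4.5 concerns Algorithm 1 at constant temperature, not all first-order methods.

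Xu et al. state a temperature of order $\sqrt d$. The sampling standard deviation scales as $\sqrt\tau$, so the optimism argument needs order $d$, which is what we use. We rely on none of their lemmas.

## 5 Conclusions

LMC-TS does not have to mix between rounds. One step per round is enough for fixed and i.i.d. arm sets. Order $\sqrt T$ steps are necessary and sufficient for oblivious arm sets, and order $T$ for adaptive ones. With momentum and lazy updates, the total number of steps becomes sublinear in all three cases. Whether one step suffices for generalized linear rewards remains open.

## A Proof of the Regret Bounds

Write $\zeta_t=\theta_t-\theta^*$, $\hat\zeta_t=\hat\theta_t-\theta^*$ and $W=d\iota\sqrt{\tau T}$. Since $x_t$ is greedy for $\theta_t$,
$$0\le\Delta_t\le\langle x_t,\zeta_t\rangle-\langle x_t^*,\zeta_t\rangle. \tag{1}$$
Let $E_R$ be the event that $\|\hat\zeta_t\|_{V_t}\le B$ for all $t\le T$. It fails with probability at most $\delta/10$ (Lemma C.1).

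"With high probability" (w.h.p.) means on $E_R$ and outside a few further events, each of probability at most $\delta/10$. No theorem uses more than ten events in total. In the proof of Theorem 4.2 and its lemmas, the constants hidden in $\lesssim$ do not depend on $C_0$.

**Lemma A.1.** Suppose $\lambda\ge1$, $\tau\ge B^2$ and $K_t\le e^{3\iota}$. Then w.h.p. all iterates of Algorithm 1 lie within distance $D=\sqrt{40\tau d\iota/\lambda}$ of $\theta^*$.

### A.1 Proof of Theorem 4.2

It suffices to show $R(T)\lesssim W$. Put $n_j=2^j\lceil\lambda\rceil$. If $T\le n_0$, then $R(T)\le2T\lesssim\sqrt{\lambda T}\le W$, so assume $T>n_0$.

For each $j$ with $n_j<T$, define the epoch $I_j=\{n_j+1,\dots,\min(2n_j,T)\}$ and
$$y_t=\langle u,\zeta_t\rangle,\qquad w_j=\|u\|_{V_{n_j+1}^{-1}},\qquad Y_j=\sum_{t\in I_j}y_{t-1}^+ .$$
Let $\varepsilon=1/(\sqrt{C_0}\,\iota)$. The choice of $\lambda$ and $\tau$ gives
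$$\max\big\{B/\sqrt\tau,\ d\iota/\lambda,\ \sqrt{\iota/\lambda}\big\}\le\varepsilon. \tag{2}$$

**Lemma A.2 (Prediction error).** W.h.p., $\sum_{t\le T}|\langle x_t,\zeta_t\rangle|\lesssim W$.

The next lemma takes the place of the usual lower bound on the probability of optimism. It says that $y_t$ has a small time average but large fluctuations.

**Lemma A.3 (Optimism on average).** Let $u\ne0$. W.h.p., for every epoch $j$,
$$\Big|\sum_{t\in I_j}y_{t-1}\Big|\lesssim\varepsilon\sqrt\tau\,n_jw_j, \tag{3}$$
$$\frac{\sqrt\tau}{w_j}\sum_{t\in I_j}\|u\|_{V_t^{-1}}^2\lesssim\iota\Big(\sum_{t\in I_j}|y_{t-1}|+\varepsilon\sqrt\tau\,n_jw_j\Big). \tag{4}$$

*Proof of Theorem 4.2.* By stationarity, $\mathbb E[\langle x_t^*,\zeta_t\rangle\mid\mathcal F_{t-1},g_{t,1}]=y_t$. The differences $y_t-\langle x_t^*,\zeta_t\rangle$ are bounded by $2\|\zeta_t\|$. By Lemmas A.1 and C.2(a), their sum is w.h.p. at most $CD\sqrt{T\iota}\lesssim W$ in absolute value. The same holds for the sum restricted to rounds with $y_t>0$. Hence (1) and Lemma A.2 give
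$$\sum_{t=1}^Ty_t^+\lesssim W,\qquad R(T)\lesssim W+\sum_{t=1}^T|y_t|. \tag{5}$$
If $u=0$ we are done. Otherwise, (3) and the identity $|y|=2y^+-y$ give
$$\sum_{t\in I_j}|y_{t-1}|\lesssim Y_j+\varepsilon\sqrt\tau\,n_jw_j. \tag{6}$$

If $j$ is not the last epoch, the sum on the left of (4) is at least $n_jw_{j+1}^2$. Therefore
$$w_{j+1}^2\le C_1\iota\,w_j\Big(\frac{Y_j}{n_j\sqrt\tau}+\varepsilon w_j\Big).$$
Take $C_0$ so large that $C_1\iota\varepsilon\le1/64$. Taking square roots and using $\sqrt{ab}\le a/8+2b$, we get $w_{j+1}\le w_j/4+2C_1\iota Y_j/(n_j\sqrt\tau)$. Equivalently,
$$n_{j+1}w_{j+1}\le\tfrac12n_jw_j+4C_1\iota Y_j/\sqrt\tau .$$
Summing over $j$ and using $w_0\le\lambda^{-1/2}$,
$$\sqrt\tau\sum_jn_jw_j\lesssim\sqrt{\tau\lambda}+\iota\sum_jY_j .$$
We have $\varepsilon\iota\le1$ and $\lambda\le T$, and (5) gives $\sum_jY_j\lesssim W$. So the sum of (6) over all epochs is $\lesssim W$. The $n_0$ terms $|y_t|$ not covered by the epochs contribute at most $n_0D\lesssim\sqrt{\lambda\tau d\iota}\le W$. The second inequality in (5) completes the proof. ∎

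### A.2 Proof of Theorem 4.3 and Corollary 4.4

Let $m=\lceil3\ell\iota\rceil$ and $\rho=1/(800\,\iota\sqrt{d\iota})$. We may assume $m\le T$, since otherwise the bound is trivial. For $t\ge m$, write $s=t-m+1$. Call round $t$ *good* if $t\ge m$, the pair $(h_r,K_r)$ is constant on $s\le r\le t$, and $V_t\preceq(1+\rho)V_s$.

Draw $g_{r,k}$ for all $k\ge1$, used or not, and include these vectors in $\mathcal F_r$. For each $t\ge m$, define a *frozen chain* by
$$z_0=0,\qquad z_k=(I-h_sV_s)z_{k-1}+\sqrt{h_s\tau}\,g^{(k)},\qquad k\le mK_s .$$
Here $g^{(k)}$ lists the vectors $g_{r,i}$ with $s\le r\le t$ and $i\le K_s$ in chronological order. Call the last iterate $z^{(t)}$.

**Lemma A.4.** Given $(\mathcal F_{s-1},\mathcal X_s)$, the vector $z^{(t)}$ is centered Gaussian with covariance between $\tau V_s^{-1}/4$ and $\tau V_s^{-1}$. W.h.p., every good round satisfies
$$\|z^{(t)}\|_{V_s}\le5\sqrt{\tau d\iota},\qquad\|\zeta_t-z^{(t)}\|_{V_s}\le\sqrt\tau/4 .$$

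*Proof of Theorem 4.3.* If $V_t\not\preceq(1+\rho)V_s$, then $\log\det V_t-\log\det V_s\ge\rho/2$. These differences sum over $t$ to at most $md\iota$ (Lemma C.1). So the number of rounds that are not good satisfies
$$N_{\rm bad}\le m+4\iota m+2md\iota/\rho\lesssim md^{3/2}\iota^{5/2}.$$
In good rounds, Lemma A.4 gives $|\langle x_t,\zeta_t\rangle|\lesssim\sqrt{\tau d\iota}\,\|x_t\|_{V_t^{-1}}$. By Lemma C.1, these terms sum to $\lesssim W$.

For $t\ge m$, let $\sigma_t=\sqrt\tau\|x_t^*\|_{V_s^{-1}}$ and $a_t=\min\{1,\sigma_t\}$. The arm $x_t^*$ is determined by $(\mathcal F_{s-1},\mathcal X_s)$, because either the arm sets are oblivious or $s=t$. Hence the event
$$O_t=\{\langle x_t^*,z^{(t)}\rangle\ge\sigma_t/2\}\in\mathcal F_t$$
has conditional probability at least $\Phi(-1)>0.15$. Apply Lemma C.2(b) to each residue class of $t$ modulo $m$. W.h.p.,
$$0.15\sum_{t\ge m}a_t\le2\sum_{t\ge m}a_t\mathbf 1_{O_t}+2m\iota .$$
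If $t$ is good and $O_t$ holds, Lemma A.4 and (1) give $\sigma_t/4\le\langle x_t^*,\zeta_t\rangle\le\langle x_t,\zeta_t\rangle$. Therefore $\sum_{t\ge m}a_t\lesssim W+N_{\rm bad}+m\iota$.

Finally, w.h.p. $\langle x_t^*,z^{(t)}\rangle\ge-\sqrt{2\iota}\,\sigma_t$ for all $t\ge m$. In good rounds, (1) and $\Delta_t\le2$ then give $\Delta_t\le|\langle x_t,\zeta_t\rangle|+3\sqrt\iota\,a_t$. Summing,
$$R(T)\lesssim\sqrt\iota\,\big(W+md^{3/2}\iota^{5/2}\big).\qquad∎$$

*Proof of Corollary 4.4.* For $\lambda\ge d$ we have $\tau=\widetilde O(\lambda)$, and we may take $\ell=(1+T/\lambda)/K$. The bound of Theorem 4.3 becomes $\widetilde O(d\sqrt{\lambda T}+d^{3/2}T/(K\lambda))$.

For oblivious sets, take $\lambda=\max\{d,(dT/K^2)^{1/3}\}$. For adaptive sets, the claim is trivial if $K<6\iota$. Otherwise take $\lambda=\max\{d,6\iota T/K\}$, which makes $\ell\le1/(3\iota)$. ∎

### A.3 Proof of Theorem 4.5

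Let $n=\lfloor T/2\rfloor$. All our instances have $\mathcal X_t=\{e_1\}$ for $t\le n$, which forces $h_t\le1/(\lambda+n)$ afterwards. If $T$ is odd, the last arm set is $\{0\}$. A large $\lambda$ is costly because of shrinkage.

**Lemma A.5.** For $d\ge2$ and every $K$-step tuning, some noise-free oblivious instance has $\mathbb ER(T)\ge c\sqrt{T\min\{\lambda,T\}}$.

A small $\lambda$ is costly because the unobserved coordinates move slowly. Define the *reference run* by $\theta^*=e_2$ and $\mathcal X_t=\{0\}$ for $t>n$. Put $\Lambda=4K\lambda+2\log T$.

**Lemma A.6.** Let $\lambda\le n$. In the reference run there are deterministic $\Pi_t>0$ such that the processes $Z_t^i=\langle e_i,\theta_t\rangle/\Pi_t$, for $n<t\le2n$, are i.i.d. over $i\ge2$. They are centered Gaussian with independent increments, and their variances $\nu_t$ satisfy $\log(\nu_{2n}/\nu_{n+1})\le\Lambda$.

*Proof of part 1.* If $\lambda\ge(T/K^2)^{1/3}$, use Lemma A.5. Otherwise $\lambda\le n$ and $\Lambda\lesssim(KT)^{1/3}$.

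Put $m=\lfloor(n-1)/\lceil\Lambda\rceil\rfloor$. By the pigeonhole principle, there is $t_0$ with $n<t_0\le2n-m$ and $\nu_{t_0+m}\le e\,\nu_{t_0}$. Change the reference instance by offering $\{0,e_2\}$ in rounds $t_0,\dots,t_0+m$.

In the reference run, $Z_{t_0}^2\le-2\sqrt{\nu_{t_0}}$ with probability $\Phi(-2)$. Independently, by Kolmogorov's inequality, $Z^2_t-Z^2_{t_0}<2\sqrt{\nu_{t_0}}$ throughout these rounds with probability at least $1-(e-1)/4>1/2$. On both events the agent always plays $0$, so its run coincides with the reference run and it loses $1$ in each of these rounds. Thus
$$\mathbb ER(T)\gtrsim m+1\gtrsim T/\Lambda\gtrsim T^{2/3}K^{-1/3}.\qquad∎$$

*Proof of part 2.* If $\lambda\ge cT/(K\log T)$, use Lemma A.5. Otherwise, for $c$ small and $T$ large, $\lambda\le n$ and $48\Lambda\log T\le n/2$.

Call $t\in\{n+2,\dots,2n\}$ *quiet* if $\nu_t\le(1+1/(24\log T))\nu_{t-1}$. By Lemma A.6, at most $48\Lambda\log T\le n/2$ of these rounds are not quiet.

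Let $k=d-2$ and $Z_t=(Z_t^2,\dots,Z_t^{d-1})$. In the reference run, call $t$ a *trap* if it is quiet and $Z^2_{t-1}<-\|Z_{t-1}\|/\sqrt k$. By Lemma C.3, each quiet round is a trap with probability at least $\Phi(-2)-e^{-k/2}\ge0.02$.

Except with probability $Te^{-k/8}+T^{-2}\le2T^{-2}$, all quiet rounds satisfy
$$\|Z_{t-1}\|\ge\tfrac12\sqrt{k\nu_{t-1}},\qquad Z_t^2-Z^2_{t-1}<\tfrac12\sqrt{\nu_{t-1}} .$$
On this event, $\langle e_2,\theta_t\rangle<0$ in every trap.

Now fix $\varepsilon_0\in(0,1)$ and keep $\theta^*=e_2$. For $n<t\le2n$, let $\mathcal X_t$ be the sphere of radius $\varepsilon_0$ in $\mathrm{span}(e_2,\dots,e_{d-1})$. Add the arm $e_2$ if $t$ is quiet and $\langle x_{t-1},e_2\rangle<-\varepsilon_0/\sqrt k$. The greedy point of the sphere is $\varepsilon_0$ times the normalized projection of $\theta_t$ onto this span.

Couple this run with the reference run by using the same noise. Until $e_2$ is played, the extreme eigenvalues of $V_t$ are $\lambda$ and $\lambda+n$. So both runs use the same $(h_t,K_t)$, and their $V_t$ and $b_t$ differ by $O(T\varepsilon_0^2)$.

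For almost every noise realization in the event above, induction on $t$ now gives two facts. First, the iterates converge to those of the reference run as $\varepsilon_0\to0$. Second, for small $\varepsilon_0$, the arm $e_2$ is offered exactly in the traps and is never played. Each trap then costs at least $1-\varepsilon_0$. By Fatou's lemma, $\mathbb ER(T)\gtrsim T$ for some $\varepsilon_0>0$. ∎

### A.4 Proof of Theorem 4.6

**Lemma A.7.** Condition on the history before a phase that starts in round $s$, and suppose $\|\hat\zeta_s\|_{V_s}\le B$. Then $\vartheta^1,\dots,\vartheta^M$ are i.i.d. Gaussian. Their mean is within $2B$ of $\theta^*$ in the norm $\|\cdot\|_{V_s}$, and their covariance is between $\tau V_s^{-1}/4$ and $\tau V_s^{-1}$.

*Proof of Theorem 4.6.* Since $2B=\sqrt\tau/2$, for each $x$ the event $\langle x,\vartheta^j-\theta^*\rangle\ge0$ has conditional probability at least $0.15$. By Lemma C.3, w.h.p. every phase that reaches its playing stage has two properties:

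- (i) For every $x\in\mathbb R^d$, at least $M/10$ indices $j$ satisfy $\langle x,\vartheta^j\rangle\ge\langle x,\theta^*\rangle$.
- (ii) $\|\vartheta^i-\vartheta^j\|_{V_s}\le Q$ for all $i,j$.

By (ii), $\omega(x)\le Q\|x\|_{V_s^{-1}}$. A completed phase therefore has $\sum_t\|x_t\|^2_{V_s^{-1}}\ge1$. Since $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$, it at least doubles $\det V_t$. By Lemma C.1 there are at most $2d\iota$ phases. The number of gradient steps, which equals the number of sampling rounds, is thus at most
$$2d\iota MN\lesssim d^2\iota^3\sqrt{1+T/d}\lesssim\iota^3d^{3/2}\sqrt T .$$

Consider a playing round. Let $x^j$ be the greedy arm for $\vartheta^j$, and let $\bar\omega$ be $\omega$ without the truncation at $1$. Applying (i) to $x$ and $-x$ shows that $|\langle x,\vartheta^j-\theta^*\rangle|\le\bar\omega(x)$ for all $x$ and $j$. If $i$ is one of the indices that (i) provides for $x_t^*$, then
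$$\langle x_t^*,\theta^*\rangle\le\langle x^i,\vartheta^i\rangle\le\langle x^j,\vartheta^j\rangle+\bar\omega(x^i)\le\langle x^j,\theta^*\rangle+\bar\omega(x^j)+\bar\omega(x^i).$$
Using $\Delta_t\le2$ and averaging over these $i$,
$$\Delta_t\le2\omega(x_t)+20\,\mathbb E[\omega(x_t)\mid\mathcal F_{t-1},\mathcal X_t].$$
By Lemma C.2(b), the regret of the playing rounds is w.h.p. $\lesssim\iota+\sum_t\omega(x_t)$. By Cauchy–Schwarz and the stopping rule,
$$\sum_t\omega(x_t)\le\sqrt{2d\iota(Q^2+1)T}\lesssim W\lesssim(1+R)\iota^{3/2}d^{3/2}\sqrt T .$$
Each sampling round costs at most $2$, and the theorem follows. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Drop the time indices. One step maps the error $\zeta$ to $\zeta'=\bar\zeta+\sqrt{h\tau}\,g$, where $\bar\zeta=(I-hV)\zeta+hV\hat\zeta$. Work in an eigenbasis of $hV$, whose eigenvalues $a_i$ lie in $(0,1]$. Convexity gives $\bar\zeta_i^2\le(1-a_i)\zeta_i^2+a_i\hat\zeta_i^2$, and hence $(1+a_i)\bar\zeta_i^2\le\zeta_i^2+2a_i\hat\zeta_i^2$. If $\|\hat\zeta\|_V^2\le\tau$, summing over $i$ yields
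$$\|\bar\zeta\|^2\le(1-h\lambda)\|\zeta\|^2+h\tau,\qquad \|\bar\zeta\|^2+h\|\bar\zeta\|_V^2\le\|\zeta\|^2+2h\tau. \tag{7}$$

Put $a=h\lambda\le1$ and $X=\lambda\|\zeta\|^2/(4\tau)$, and define $X'$ likewise from $\zeta'$. A Gaussian integral and (7) give
$$\mathbb E_g\,e^{X'}\le(1-a/2)^{-d/2}\exp\frac{(1-a)X+a/4}{1-a/2}\le e^{(1-a/2)X+(a/2)(d+1)}\le e^X+e^{d+1}.$$
Stop the chain before the first round with $\|\hat\zeta_t\|_{V_t}>B$. There are at most $Te^{3\iota}\le e^{4\iota}/10$ steps, so the stopped chain satisfies $\mathbb Ee^X\le e^{4\iota+d+1}$ after each step. By Markov's inequality and a union bound, $X\le d+1+9\iota\le10d\iota$ at all steps, except with probability $e^{-\iota}\le\delta/10$. ∎

### B.2 Proof of Lemma A.2

Write $g_t=g_{t,1}$ and $\zeta_t=\bar\zeta_t+\sqrt{h_t\tau}\,g_t$. The second inequality in (7) becomes
$$\|\bar\zeta_t\|_{V_t}^2\le\frac{\|\zeta_{t-1}\|^2-\|\zeta_t\|^2}{h_t}+2\tau+\tau\|g_t\|^2+2\sqrt{\tau/h_t}\,\langle\bar\zeta_t,g_t\rangle .$$
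We sum this over $t\le T$.

- Since $1/h_t$ is nondecreasing and at most $4T$, summation by parts bounds the sum of the first terms by $4TD^2$.
- W.h.p., $\|g_t\|^2\lesssim d\iota$ for all $t$.
- By (7), $\|\bar\zeta_t\|^2\le2D^2$. So Lemma C.2(a) bounds the sum of the last terms w.h.p. by $CTD\sqrt{\tau\iota}$.

Since $\|\zeta_t\|_{V_t}^2\le2\|\bar\zeta_t\|_{V_t}^2+2\tau\|g_t\|^2$, we obtain $\sum_t\|\zeta_t\|_{V_t}^2\lesssim\tau d\iota T$. Cauchy–Schwarz and Lemma C.1 finish the proof. ∎

### B.3 Proof of Lemma A.3

Fix an epoch and write $I,n,w$ for $I_j,n_j,w_j$. Note that $w$ is $\mathcal F_n$-measurable and that $1/h_t\le6n$ on $I$. Put $\mathcal E=\varepsilon\sqrt\tau\,nw$.

For a fixed $\mu\ge0$, define
$$U_t=V_t+\mu I,\qquad p_t=U_t^{-1}u,\qquad f_t'=\langle p_t,\zeta_t\rangle,\qquad f_t=\langle p_{t+1},\zeta_t\rangle .$$
For $t>n$ we have $\|p_t\|_{U_t}=\|u\|_{U_t^{-1}}\le w$. Hence
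$$\|p_t\|_{V_t}\le w,\qquad(\lambda+\mu)\|p_t\|^2\le w^2. \tag{8}$$
Because $V_tp_t=u-\mu p_t$, the Langevin step reads
$$f_t'=(1+h_t\mu)f_{t-1}+\sqrt{h_t\tau}\,\langle p_t,g_t\rangle-h_ty_{t-1}+h_tc_t,\qquad c_t=\langle p_t,V_t\hat\zeta_t\rangle. \tag{9}$$
We first bound three error terms by $C\mathcal E$.

**Estimation error.** By (8) and (2), $\sum_{t\in I}|c_t|\le nBw\le\mathcal E$.

**Feedback from the data.** The Sherman–Morrison formula gives
$$p_t-p_{t+1}=\frac{\langle x_t,p_t\rangle\,U_t^{-1}x_t}{1+\|x_t\|^2_{U_t^{-1}}},\qquad \|u\|^2_{U_t^{-1}}-\|u\|^2_{U_{t+1}^{-1}}=\frac{\langle x_t,p_t\rangle^2}{1+\|x_t\|^2_{U_t^{-1}}} .$$
The second expression sums over $I$ to at most $w^2$. Also $\|U_t^{-1}x_t\|^2\le\|x_t\|^2_{V_t^{-1}}/\lambda$. Cauchy–Schwarz and Lemma C.1 therefore give $\sum_{t\in I}\|p_t-p_{t+1}\|\le w\sqrt{2d\iota/\lambda}$. By Lemma A.1,
$$\sum_{t\in I}|f_t-f_t'|\le Dw\sqrt{2d\iota/\lambda},\qquad |f_t|\le Dw/\sqrt\lambda\quad(t\in I\cup\{n\}).$$
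Both bounds are $\lesssim w\sqrt\tau\,d\iota/\lambda$.

Let $\phi$ be any $1$-Lipschitz function. Replace $f'_t$ by $f_t$, subtract $\phi(0)$, and sum by parts against the nondecreasing weights $1/h_t$. Using (2),
$$\Big|\sum_{t\in I}\frac{\phi(f_t')-\phi(f_{t-1})}{h_t}\Big|\le6n\Big(\sum_{t\in I}|f_t-f_t'|+2\max_{t\in I\cup\{n\}}|f_t|\Big)\lesssim\mathcal E. \tag{10}$$

**Martingale term.** Let $\tilde f_t$ be the sum of the first two terms on the right of (9). Given $\mathcal F_{t-1}$, it is Gaussian with variance $\sigma_t^2=h_t\tau\|p_t\|^2$. By Lemma C.3, the variable
$$\frac{\phi(\tilde f_t)-\mathbb E[\phi(\tilde f_t)\mid\mathcal F_{t-1}]}{h_tw}$$
is conditionally subGaussian with variance proxy $\sigma_t^2/(h_tw)^2\le6n\tau/\lambda$. Here $\phi$ may be $\mathcal F_n$-measurable. By Lemma C.2(a), w.h.p.,
$$\Big|\sum_{t\in I}\frac{\phi(\tilde f_t)-\mathbb E[\phi(\tilde f_t)\mid\mathcal F_{t-1}]}{h_t}\Big|\lesssim nw\sqrt{\tau\iota/\lambda}\le\mathcal E. \tag{11}$$
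We use (11) for $O(\iota)$ pairs $(\mu,\phi)$ in each of $O(\iota)$ epochs, and one union bound covers them all.

**Proof of (3).** Take $\mu=0$ and $\phi(f)=f$. Divide (9) by $h_t$, sum over $I$, and apply the three bounds above.

**Proof of (4).** Let $\mu>0$, $\alpha=w\sqrt\tau/\mu$ and $\phi(f)=\sqrt{f^2+\alpha^2}$. We claim that
$$\mathbb E[\phi(\tilde f_t)\mid\mathcal F_{t-1}]-\phi(f_{t-1})\ge c\,\frac{\sigma_t^2}{\alpha}\,\mathbf 1\{h_t\mu\le1\}. \tag{12}$$
Write $f=f_{t-1}$ and $a=h_t\mu$, so that $\tilde f_t=(1+a)f+\sigma_tG$ with $G$ standard normal. By (8), $\sigma_t^2\le a\alpha^2$. The left side of (12) is the sum of the two nonnegative terms
$$\phi((1+a)f)-\phi(f)\qquad\text{and}\qquad\mathbb E\phi((1+a)f+\sigma_tG)-\phi((1+a)f).$$
This settles the case $a>1$. Let $a\le1$.

- If $|f|\ge\alpha$, convexity shows that the first term is at least $af^2/\phi(f)\ge a\alpha/\sqrt2\ge\sigma_t^2/(\sqrt2\alpha)$.
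- If $|f|<\alpha$, then $|(1+a)f|\le2\alpha$ and $\sigma_t\le\alpha$. Since $\phi''\ge1/(32\alpha)$ on $[-3\alpha,3\alpha]$, the second term is at least $\sigma_t^2\,\mathbb E[G^2\mathbf 1\{|G|\le1\}]/(64\alpha)$.

This proves (12).

By (9), $\phi(f_t')\ge\phi(\tilde f_t)-h_t(|y_{t-1}|+|c_t|)$. Subtract $\phi(f_{t-1})$, divide by $h_t$ and sum over $I$. Then (10), (11) and (12) give
$$\frac{\sqrt\tau}{w}\sum_{t\in I}\mu\,\|(V_t+\mu I)^{-1}u\|^2\,\mathbf 1\{h_t\mu\le1\}\lesssim\sum_{t\in I}|y_{t-1}|+\mathcal E .$$
Sum this over the $O(\iota)$ values $\mu=2^i\lambda\le\lambda+T$ with $i\ge0$. For each eigenvalue $v$ of $V_t$, one of these values lies in $(v/2,v]$. That value satisfies $h_t\mu\le1$ and $\mu/(v+\mu)^2\ge2/(9v)$. So, for each $t$, the sum over $\mu$ is at least $\frac29\|u\|^2_{V_t^{-1}}$. This proves (4). ∎

### B.4 Proof of Lemma A.4

Write $V=V_s$, $h=h_s$, $A=I-hV$ and $n=mK_s\le e^{4\iota}$. Then $0\preceq A\preceq I$ and $\|A\|^n\le e^{-m/\ell}\le e^{-3\iota}$. The conditional covariance of $z_k$ is
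$$h\tau\sum_{j<k}A^{2j}=\tau(I-A^{2k})(I+A)^{-1}V^{-1}.$$
It is at most $\tau V^{-1}$ for every $k$, and at least $\tau V^{-1}/4$ for $k=n$. By Lemma C.3 and a union bound over at most $e^{5\iota}$ pairs $(t,k)$, w.h.p. all frozen iterates satisfy $\|z_k\|_V\le5\sqrt{\tau d\iota}$.

Let $t$ be good. Write the error of the true chain after $k$ steps of the window as $\alpha_k+z_k+v_k$, with $\alpha_0=\zeta_{s-1}$ and $v_0=0$. If step $k$ belongs to round $r$, the two new terms evolve by
$$\alpha_k=(I-hV_r)\alpha_{k-1},\qquad v_k=Av_{k-1}+h\big[V_r\hat\zeta_r-(V_r-V)(z_{k-1}+v_{k-1})\big].$$
Since $0\preceq I-hV_r\preceq A$ and $\lambda_{\max}(V)\le\lambda T$, Lemma A.1 gives
$$\|\alpha_n\|_V\le\sqrt{\lambda T}\,e^{-3\iota}D\le\sqrt\tau/8 .$$

Let $v^*=\max_k\|v_k\|_V$. Since $0\preceq V_r-V\preceq\rho V$, the bracket has $V^{-1}$-norm at most $2B+\rho(5\sqrt{\tau d\iota}+v^*)$. The inequality $a(1-a)^j\le1/(j+1)$ on $[0,1]$ gives $\sum_{j<n}\|hVA^j\|\le1+\log n\le5\iota$. Unrolling the recursion,
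$$v^*\le5\iota\big(2B+5\rho\sqrt{\tau d\iota}+\rho v^*\big).$$
As $5\iota\rho\le1/2$, we get $v^*\le20\iota B+\sqrt\tau/16\le\sqrt\tau/8$ once $C_0\ge320^2$. ∎

### B.5 Proof of Lemma A.5

Let $\theta^*=(e_1+2e_2)/3$ and $\bar\lambda=n\lambda/(n+\lambda)$. For $n<t\le2n$, offer $\{x,-x\}$, where
$$x=\rho_0(e_2-e_1),\qquad\rho_0^2=\bar\lambda/(18n).$$
The rewards are noise-free, so $V_t$ and $b_t$ do not depend on which sign is played. Hence $(h_t,K_t)$ is deterministic and each $\theta_t$ is a nondegenerate Gaussian vector.

Let $\bar\theta$ be the mean of the current iterate. Let $\bar\theta^0$ follow the same recursion with the same step sizes, but with the data of rounds after $n$ left out. Then $\bar\theta^0=\alpha e_1$ with $0\le\alpha\le1/3$. Let $H$ be the sum of the step sizes over all steps taken after round $n$. We have
$$\alpha\ge\frac{n}{3(\lambda+n)}\big(1-e^{-(\lambda+n)H}\big)\ge\frac{\bar\lambda}6\min\{H,1/\lambda\}.$$

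The difference $v=\bar\theta-\bar\theta^0$ is zero at the end of round $n$. It then evolves by
$$v\leftarrow(I-h_tV_t)v+h_t(V_t-V_{n+1})(\theta^*-\bar\theta^0).$$
Here $\|I-h_tV_t\|\le1-h_t\lambda$, $\|V_t-V_{n+1}\|\le2\rho_0^2n=\bar\lambda/9$ and $\|\theta^*-\bar\theta^0\|\le1$. So $\|v\|\le(\bar\lambda/9)\min\{H,1/\lambda\}$, and
$$\langle e_2-e_1,\bar\theta\rangle\le-\alpha+\sqrt2\,\|v\|\le0 .$$
In each of the $n$ rounds, the agent therefore plays $-x$ with probability at least $1/2$, and doing so costs $2\rho_0/3$. Hence $\mathbb ER(T)\ge n\rho_0/3\gtrsim\sqrt{T\min\{\lambda,T\}}$. ∎

### B.6 Proof of Lemma A.6

In the reference run, $V_t$ is deterministic and diagonal, and $b_t=0$. Each step multiplies coordinate $i\ge2$ by $1-h_t\lambda$ and adds independent $\mathcal N(0,h_t\tau)$ noise. The choice $\Pi_t=\prod_{r=n+2}^t(1-h_r\lambda)^{K_r}$ therefore gives independent increments.

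For $r>n$ we have $h_r\lambda\le\lambda/(\lambda+n)\le1/2$, so $\Pi_t^{-2}\le e^{4K\lambda}$ for $t\le2n$. Also $\nu_{n+1}\ge h_{n+1}\tau$. Because the step sizes are nonincreasing, $\nu_t-\nu_{t-1}\le Kh_{n+1}\tau\,\Pi_t^{-2}$. Thus
$$\nu_{2n}/\nu_{n+1}\le1+nKe^{4K\lambda}\le T^2e^{4K\lambda}.\qquad∎$$

### B.7 Proof of Lemma A.7

Fix an eigenvalue $v$ of $V_s$ and put $a=hv\in[\gamma^2,1]$. The corresponding coordinate of $\vartheta_k-\hat\theta_s$ obeys
$$X_{k+1}=(1+q-a)X_k-qX_{k-1}+\sqrt{(1-q)h\tau}\,G_k,\qquad X_{-1}=X_0,$$
with standard normal $G_k$, independently across coordinates.

Since $0\le1+q-a\le2\sqrt q$, both characteristic roots have modulus $1-\gamma$. The impulse response $\psi_k$ thus satisfies
$$|\psi_k|\le(k+1)(1-\gamma)^k\le(2/\gamma)e^{-\gamma k/2}.$$
We also have $\gamma^{-2}\le2T$ and $\gamma N\ge4\iota$.

The mean of $X_N$ is $(\psi_N-q\psi_{N-1})X_0$, and the factor is at most $(4/\gamma)e^{-2\iota}$ in absolute value. Moreover $\|\hat\theta_s\|_{V_s}\le B+\sqrt{\lambda T}\le2B\sqrt T$. So the mean of $\vartheta_N$ is within $8\sqrt2\,Te^{-2\iota}B\le B$ of $\hat\theta_s$ in the $V_s$-norm, and hence within $2B$ of $\theta^*$.

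The Yule–Walker equations give the stationary variance
$$(1-q)h\tau\sum_{k\ge0}\psi_k^2=\frac\tau v\cdot\frac{1+q}{2+2q-a}\in\Big[\frac\tau{2v},\frac\tau v\Big].$$
The variance of $X_N$ omits the terms $k\ge N$. They contribute at most $8h\tau\gamma^{-3}e^{-4\iota}\le\tau/(4v)$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10 and 11). Let Assumption 4.1 hold and $\lambda\ge1$. With probability at least $1-\delta/10$, for all $t\le T$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le R\sqrt{\log(\det V_t/\lambda^d)+2\log(10/\delta)}+\sqrt\lambda\le B .$$
Deterministically, $\log(\det V_{T+1}/\lambda^d)\le d\iota$ and $\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2d\iota$.

**Lemma C.2.** Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_i)$, and let $x,v>0$ be deterministic.

(a) If each $X_i$ is conditionally centered and $\sigma_i$-subGaussian with $\sigma_i$ predictable, then
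$$\mathbb P\Big(\big|\textstyle\sum_iX_i\big|>v\sqrt{2x},\ \sum_i\sigma_i^2\le v^2\Big)\le2e^{-x}.$$

(b) If $X_i\in[0,1]$, then $\sum_i\mathbb E[X_i\mid\mathcal G_{i-1}]\le2\sum_iX_i+2x$ with probability at least $1-e^{-x}$.

*Proof.* For (a), apply Markov's inequality to the supermartingales $\exp\sum_i(aX_i-a^2\sigma_i^2/2)$ with $a=\pm\sqrt{2x}/v$. For (b), apply it to $\exp\sum_i(\mathbb E[X_i\mid\mathcal G_{i-1}]/2-X_i)$, which is a supermartingale because $e^{-z}\le1-z/2$ on $[0,1]$. ∎

**Lemma C.3** (standard; see Boucheron et al., 2013). Let $g\sim\mathcal N(0,I_k)$ and $x>0$.

(a) If $F$ is $L$-Lipschitz, then $F(g)-\mathbb EF(g)$ is $L$-subGaussian.

(b) $\mathbb P(\|g\|>\sqrt k+\sqrt{2x})\le e^{-x}$ and $\mathbb P(\|g\|<\sqrt k/2)\le e^{-k/8}$.

(c) For $M$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-x}$, the empirical frequency of every half-space is within $C\sqrt{(d+x)/M}$ of its probability.
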